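# Probe Complexity of Approximate Top-Down Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the $O(nK)$ cost of splitting $n$ vector samples top-down into $K$ segments can be reduced when each split may fall short of the best score by a factor $c$. Cost is measured in *probes*, inner products of two prefix sums. We assume that no outliers are removed, and that the nonzero differences of consecutive samples have norms within a polynomial factor of each other.

For the unweighted splitting rule the answer changes at $c=2^{1/4}$. For every fixed larger $c$, $O(n\log n)$ probes suffice in any dimension. For every fixed smaller $c$, $\Omega(nK)$ probes are necessary in dimension $O(n)$. For the least-squares rule, with $c=1+\varepsilon$, small $\varepsilon$ and $K\ge4$, the worst case over all dimensions is $n\min\{K,\varepsilon^{-2}\}$ up to logarithmic factors. Both of our algorithms run in near-linear time for fixed $c$. We also prove time lower bounds in polylogarithmic dimension under the Strong Exponential Time Hypothesis.

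## 1 Introduction

Top-down, or binary, segmentation is a standard method for finding change-points in sequential data (Scott and Knott 1974). It scores every position of a segment, cuts at the best one, and continues with the pieces. Katz and Crammer (2014) obtain two such algorithms from a convex objective. The unweighted one, TD-ORCS, maximizes the norm of the centered cumulative sum. The weighted one, WTD-ORCS, maximizes the decrease in squared error. Without outliers, both use $O(nK)$ score evaluations, which is quadratic when there are many segments and the cuts are unbalanced.

We ask whether this bound can be improved for vector data. A faster algorithm may settle for a nearly best cut, so we allow any position whose score is at least $1/c$ of the maximum in its segment. The two rules then behave very differently.

| Rule | Factor | Probes, worst case over dimensions |
|---|---|---|
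| unweighted | fixed $1\le c<2^{1/4}$ | $\Theta(nK)$ |
| unweighted | fixed $c>2^{1/4}$ | $O(n\log n)$ |
| least squares | $c=1+\varepsilon$ | $n\min\{K,\varepsilon^{-2}\}$, up to a factor $O(\log^2 n)$ |

The table assumes polynomial spread, defined below. Its last row assumes $\varepsilon\le1/2000$ and $K\ge4$. The lower bounds are unconditional and hold for randomized algorithms. The algorithms are deterministic and make no statistical assumption.

An algorithm that reads coordinates is not subject to a probe bound, so we also consider running time. Under the Strong Exponential Time Hypothesis (SETH), the factor $K$ cannot be improved polynomially for either exact rule. The same holds for the unweighted rule with a constant $c$ close enough to one, and for the factor $\varepsilon^{-2}$ of the least-squares rule. The weights, introduced to remove a bias towards central cuts, thus also make the problem easier to approximate.

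Our lower bounds apply to the outlier-robust algorithms of Katz and Crammer by setting the number of outliers to zero. Our upper bounds cover only that case.

**Notation:** The samples are $x_1,\dots,x_n\in\mathbb R^d$, with prefix sums $S_i=x_1+\dots+x_i$. Norms are Euclidean. The segment $(a,b]$ holds the samples $a+1,\dots,b$, and its *positions* are the integers $a<i<b$. The *spread* $\Delta$ is the ratio of the largest to the smallest nonzero value of $\|x_{i+1}-x_i\|$. It is polynomial in $n$ for integer data whose entries and dimension are polynomial in $n$.

## 2 Approximate Top-Down Segmentation

For a segment $(a,b]$ define

$$D_{ab}(i)=S_i-\frac{b-i}{b-a}S_a-\frac{i-a}{b-a}S_b,\qquad h_{ab}(i)=\frac{(i-a)(b-i)}{b-a}.$$

The vector $D_{ab}(i)$ is $h_{ab}(i)$ times the difference of the means of $(a,i]$ and $(i,b]$. For $\alpha\in[0,1]$, the score of a position and the best score are

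$$g_{ab}(i)=\frac{\|D_{ab}(i)\|}{h_{ab}(i)^{\alpha}},\qquad G_{ab}=\max_{a<i<b}g_{ab}(i).$$

Up to a factor independent of $i$, this is the criterion of Katz and Crammer with weights $((i-a)(b-i))^\alpha$. The unweighted rule is $\alpha=0$. Cutting at $i$ lowers the squared error by $\|D_{ab}(i)\|^2/h_{ab}(i)$, so $\alpha=1/2$ is the least-squares rule.

A position $i$ is a **$c$-split** of $(a,b]$ if $g_{ab}(i)\ge G_{ab}/c$. A **$c$-run** starts from $(0,n]$ and assigns a $c$-split to every segment of length at least two that arises. In each of $K-1$ rounds it cuts a segment whose assigned split lowers the squared error most. The task is to output the cuts of some $c$-run, in order. For $c=1$ this is the exact algorithm. For $c>1$ the guarantee concerns each step, and the final segmentation need not be close to the exact one.

A **probe** returns $\langle S_i,S_j\rangle$ for indices chosen by the algorithm. A score costs $O(1)$ probes, so the usual implementation makes $O(nK)$ of them. In the probe model the algorithm has no other access to the data, and all other computation is free. Our upper bounds on time count operations on real numbers, including powers.

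### 2.1 Algorithms

Both algorithms assign $c$-splits recursively until only single samples remain. A priority queue then produces a $c$-run for every $K$ at once.

**Unweighted rule.** Suppose we know an upper bound $V\ge G_{ab}$. We scan inwards from both ends and stop at the first score of at least $V/c$. If the scan succeeds, its cost is proportional to the shorter piece, which is affordable.

If the scan fails, we have learned that $G_{ab}<V/c$. Every position with score at least $V/c^2$ is then a $c$-split. When $c^2>\sqrt2$, this lets us either make a balanced cut or improve the enclosing ball from which $V$ was computed. The improvement comes from the following lemma.

**Lemma 1.** *Let $o,p\in\mathbb R^d$, $R\ge0$, $0<\eta\le1/2$ and $U=R+\|p-o\|$. If $\|P-o\|\le R$ and $\|P-p\|^2\le(\frac12-\eta)U^2$, then the point $o'=o+\frac\eta2(p-o)$ satisfies*
$$\|P-o'\|^2\le R^2-\eta^2U^2/4 .$$

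All proofs are in the appendix. Fix $2^{1/4}<c\le2$. Choose an integer $W\ge16$ such that $\eta=4/W$ satisfies

$$\Big(\frac{1+4\eta}{c^2}+4\eta\Big)^2\le\frac12-\eta. \tag{1}$$

Since $c^{-4}<1/2$, some $W=O(1/(c-2^{1/4}))$ will do. The computation is divided into phases, the first on $(0,n]$. A constant segment needs no phase, because each of its positions is a $c$-split.

> **Algorithm 1: a phase on a non-constant segment $(A,B]$**
>
> **Initialize:** Set $P_i=D_{AB}(i)$ for $A\le i\le B$, and $\Gamma=\max_i\|P_i\|$. Partition the real interval $[A,B]$ into consecutive windows $I_1,\dots,I_W$ of equal length, with midpoints $t_w$. Set $o_w=0$ and $R_w=\Gamma$ for all $w$. Set $(a,b]=(A,B]$. The positions of the current $(a,b]$ are called *live*.
>
> **Repeat:**
>
> 1. Let $L$ be the affine function with $L(a)=P_a$ and $L(b)=P_b$. Among windows with a live position, let $w$ maximize $R_w+\|L(t_w)-o_w\|$, and let $U$ be the maximum. If $U<\Gamma/4$, end the phase and start a new one on $(a,b]$. Otherwise set $V=(1+4\eta)U$.
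> 2. Evaluate the scores at $a+1,b-1,a+2,b-2,\dots$. On meeting a score of at least $V/c$ (a *hit*), stop and select that position.
> 3. If there is no hit (a *miss*), call a live position *good* if its score is at least $V/c^2$. If $I_w$ has good positions, select the rightmost one when $w=1$ and the leftmost one otherwise. After every miss, replace $o_w$ by $o_w+\frac\eta2(L(t_w)-o_w)$ and $R_w^2$ by $\max\{0,R_w^2-\eta^2U^2/4\}$.
> 4. If a position $i$ was selected, assign it to $(a,b]$.
>    - If $i\in I_1$, start a separate phase on $(a,i]$ and set $a=i$.
>    - If $i\in I_W$, start a separate phase on $(i,b]$ and set $b=i$.
>    - Otherwise, end the phase and start new ones on both pieces.

**Theorem 2.** *Let $\alpha=0$ and $c>2^{1/4}$. A $c$-run for all $K$ can be computed with $O_c(n\log(n\Delta))$ probes, and in time $O_c(dn\log(n\Delta))$.*

**Weighted rules.** With weights, a small move of the endpoints changes a score by only a small fraction of the best score.

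**Lemma 3.** *Let $0<\alpha\le1$ and $0<\eta\le1/4$. Let $a\le a'<i<b'\le b$, with $a'-a\le\eta(i-a)$ and $b-b'\le\eta(b-i)$. Then*
$$|g_{a'b'}(i)-g_{ab}(i)|\le5\eta^\alpha G_{ab}.$$

Old scores can therefore serve as upper bounds. Given $0<\varepsilon\le1$, set $\delta=\varepsilon/8$ and $\eta=(\delta/5)^{1/\alpha}$. Each position $i$ keeps a *record* consisting of:

- the segment $(a_i,b_i]$ in which the record was made;
- a number $\Gamma_i\ge G_{a_ib_i}$;
- the key $U_i=g_{a_ib_i}(i)+\delta\Gamma_i$.

The record is *valid* for a later segment $(a,b]$ if $a-a_i\le\eta(i-a_i)$ and $b_i-b\le\eta(b_i-i)$.

> **Algorithm 2: splitting a non-constant segment $(a,b]$**
>
> 1. Evaluate the score of each position that has no valid record. Let $\Gamma$ be the largest of these scores and of the keys of the valid records in the segment. Give the evaluated positions new records with $\Gamma_i=\Gamma$.
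> 2. Take a position $i$ of the segment with the largest key $U$, and evaluate its score. If $g_{ab}(i)\ge(1-4\delta)U$, assign $i$ to $(a,b]$. Otherwise give $i$ a new record with $\Gamma_i=U$ and repeat this step.

**Theorem 4.** *Let $0<\alpha\le1$ and $0<\varepsilon\le1$. A $(1+\varepsilon)$-run for all $K$ can be computed with*
$$Q=O\big(n\,(40/\varepsilon)^{1/\alpha}\log n\,\log(n\Delta)\big)$$
*probes, and in time $O((d+\log n)Q)$.*

## 3 Lower Bounds

Each hard sequence has a block of query vectors followed by a block of *data positions*. The run is forced to pass through the queries one at a time, and each step reveals whether the current query is correlated with some data vector.

We describe a sequence by the points $S_0,\dots,S_n$, with $x_i=S_i-S_{i-1}$. We allow $S_0\ne0$, since a common translation does not change any score.

### 3.1 Two constructions

**Lemma 5.** *Let $\alpha=0$ and $c\ge1$, and let $\beta,\rho,\delta\in(0,1]$ satisfy*
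$$c^2(1+2\delta)<1+\beta-2\delta,\qquad c^2(1+\beta+2\delta)<1+\rho-2\delta. \tag{2}$$
*Let $v_0,\dots,v_m$ and $y_1,\dots,y_N$ be unit vectors with*
$$|\langle v_j,v_{j+1}\rangle+\beta|\le\delta,\qquad \langle v_j,v_k\rangle\ge-\delta\quad(k\ge j+2). \tag{3}$$
*For $n\ge2(m+N)/\delta$, take*
$$(S_0,\dots,S_n)=(v_0,\dots,v_m,-y_1,\dots,-y_N,0,\dots,0),$$
*with data positions $m+1,\dots,m+N$. Every $c$-run has the following properties.*

1. *If $\langle v_j,y_i\rangle\le\delta$ for all $j<m$ and all $i$, none of its first $m$ cuts is a data position.*
2. *If $\langle v_j,y_i\rangle\ge\rho$ for some $j<m$ and some $i$, one of its first $m$ cuts is a data position.*

The case $\rho=1$, $\beta=\sqrt2-1$ explains the threshold. Orthogonal vectors score about $2^{1/2}$, the next query scores about $2^{3/4}$, and a hidden antipodal vector scores about $2$. For $c<2^{1/4}$, the first gap prevents the run from skipping ahead. The second gap obliges it to rule out a hidden vector at every step.

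**Lemma 6.** *Let $\alpha=1/2$, $N=\lfloor n/8\rfloor$, $1\le m\le N/9$, $0<\rho\le1$ and $1\le c\le1+\rho/(2000\sqrt m)$. Given unit vectors $q_0,\dots,q_{m-1},y_1,\dots,y_N\in\mathbb R^r$, there is an explicit sequence of $n$ samples in $\mathbb R^{r+2}$, with $N$ data positions, on which every $c$-run has the following properties.*

1. *If $\langle q_j,y_i\rangle\le0$ for all $j,i$, none of its first $3m$ cuts is a data position.*
2. *If $\langle q_j,y_i\rangle\ge\rho$ for some $j,i$, one of its first $3m$ cuts is a data position.*

### 3.2 Probes

**Theorem 7.** *Consider a randomized algorithm in the probe model that outputs a $c$-run with probability at least $2/3$ on every input.*

*(a) Let $\alpha=0$ and fix $1\le c<2^{1/4}$. For all sufficiently large $n$ and all $2\le K\le n$, the algorithm needs $\Omega_c(nK)$ probes in the worst case.*

*(b) Let $\alpha=1/2$ and $c=1+\varepsilon$ with $0\le\varepsilon\le1/2000$. For $n\ge72$ and $4\le K\le n$, it needs $\Omega(n\min\{K,\varepsilon^{-2}\})$ probes in the worst case.*

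*Both bounds hold on integer inputs with $d=O(n)$ and $\Delta=n^{O(1)}$.*

Theorems 2, 4 and 7, together with the usual $O(nK)$ implementation, give the table of Section 1.

### 3.3 Running time

SETH asserts that for every $\sigma>0$ there is a $k$ such that $k$-SAT on $r$ variables cannot be solved in time $O(2^{(1-\sigma)r})$. In the next theorem, algorithms run on a word RAM and have full access to the input. The input has $O(\log n)$-bit integer entries and dimension $O(\log^2n)$. The notation $\tilde O$ hides powers of $\log n$.

**Theorem 8.** *Assume SETH and let $0<\sigma<1/2$.*

*(a) For $\alpha=1/2$, no algorithm computes an exact run in time $\tilde O(nK^{1-\sigma})$. Also, no algorithm that is given $\varepsilon$ computes a $(1+\varepsilon)$-run in time $\tilde O(n\varepsilon^{-2+\sigma})$.*

*(b) For $\alpha=0$, there is a constant $c>1$, depending on $\sigma$, such that no algorithm computes a $c$-run in time $\tilde O(nK^{1-\sigma})$.*

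Part (b) does not reach $2^{1/4}$. For the whole range below the threshold we have a reduction from the *light bulb problem* (Valiant 1988). In the version we use, one is given two lists of $N$ independent uniform vectors in $\{\pm1\}^{\lceil\log^2N\rceil}$. One must decide whether some vector of the second list has been replaced by a noisy copy of a vector of the first, with coordinates flipped independently with probability $(1-\rho_0)/2$. We know of no near-linear algorithm for this problem for any fixed $\rho_0<1$.

**Theorem 9.** *Let $\alpha=0$ and $1\le c<2^{1/4}$. There is a constant $\rho_0<1$ for which the light bulb problem reduces, in time $\tilde O(N)$ and with error probability $o(1)$, to computing one $c$-run on $O(N)$ samples of dimension $O(\log^2N)$.*

## 4 Related Work and Conclusion

The weights with $\alpha=1/2$ were used for the group fused Lasso by Bleakley and Vert (2011). Hocking (2024) analyzes the usual implementation of binary segmentation, which takes time $O(nK)$ in the worst case and $O(n\log K)$ in the best, and gives inputs attaining both. Celisse et al. (2017) discuss the same costs for kernel segmentation. These are bounds for particular implementations, while Theorem 7 covers every algorithm in the probe model.

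Seeded binary segmentation (Kovács et al. 2020) and optimistic search (Kovács et al. 2024) gain speed by changing the intervals or the search, and their accuracy is proved under a statistical model. Our guarantee compares every split with the best one on arbitrary data. Abboud, Cohen-Addad, and Houdrougé (2019) study a step-by-step guarantee of this kind for agglomerative clustering.

For scalar data the unweighted split is that of the line simplification algorithm of Douglas and Peucker (1973), which Hershberger and Snoeyink (1992) implement exactly in time $O(n\log n)$. The vector version is used for trajectory compression (Meratnia and de By 2004).

The closest geometric problem is furthest-neighbor search. Goel, Indyk, and Varadarajan (2001) obtain the factor $\sqrt2$ from an enclosing ball, and Pagh et al. (2015) prove a space lower bound below that factor. Algorithm 1 gets below $\sqrt2$ because it chooses which segments it will face next.

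Several of our tools are borrowed. Lemma 1 is a ball-shrinking step of the kind used by Bădoiu and Clarkson (2003) and Bubeck, Lee, and Singh (2015). Algorithm 2 follows the lazy evaluation idea of Minoux (1978), with Lemma 3 in place of submodularity. Hiding one exceptional pair is a standard way to prove lower bounds for distance queries (Indyk 1999).

We showed that the probe complexity of unweighted top-down segmentation has a threshold at $2^{1/4}$, and that every weight exponent in $(0,1]$ removes it. We did not settle the case $c=2^{1/4}$, nor whether the dependence on the spread is needed. It also remains open to obtain near-linear algorithms when outliers are re-estimated at each split.

## A Proofs

For the upper bounds, we first compute all $\|x_{i+1}-x_i\|$ with $O(n)$ probes. This identifies the constant segments. Scale the data so that the smallest nonzero value is one.

Every score equals $h_{ab}(i)^{1-\alpha}$ times the distance between two means, so it is at most $n^2\Delta$. Also,
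$$D_{ab}(i+1)-2D_{ab}(i)+D_{ab}(i-1)=x_{i+1}-x_i ,$$
so a non-constant segment has $\max_i\|D_{ab}(i)\|\ge1/4$. Every non-constant segment therefore satisfies

$$\frac1{4n}\le G_{ab}\le n^2\Delta. \tag{4}$$

Once all splits are assigned, ordering them into a run takes $O(n)$ probes and time $O(n(d+\log n))$.

### A.1 Proof of Lemma 1

Let $q=\|p-o\|$ and $s=\eta/2$. Then
$$\begin{aligned}\|P-o'\|^2&=(1-s)\|P-o\|^2+s\|P-p\|^2-s(1-s)q^2\\&\le R^2-s\big(R^2+q^2-\tfrac12U^2\big)-s\eta U^2+s^2q^2 .\end{aligned}$$
The term in parentheses equals $(R-q)^2/2\ge0$, and $q\le U$. The right side is thus at most $R^2-(s\eta-s^2)U^2=R^2-\eta^2U^2/4$. ∎

### A.2 Proof of Theorem 2

We may assume $c\le2$. Consider one phase and let $\nu=B-A$. The sequences $P_i$ and $S_i$ differ by an affine function of $i$, so $D_{ab}(i)=P_i-L(i)$.

Throughout the phase $a\in I_1$ and $b\in I_W$. Hence $b-a\ge\nu/2$, and the position $A+\lfloor\nu/2\rfloor$ is live. The slope of $L$ has norm at most $4\Gamma/\nu$. For every window this gives

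$$\|L(i)-L(t_w)\|\le\eta\Gamma\qquad(i\in I_w). \tag{5}$$

*Correctness.* We show by induction that $\|P_i-o_w\|\le R_w$ for every $w$ and every live $i\in I_w$. This holds initially. If it holds at Step 1, then (5) gives $G_{ab}\le U+\eta\Gamma$.

If the phase ends in Step 1, it follows that $G_{ab}\le\Gamma/2$. Otherwise $\Gamma\le4U$, so $G_{ab}\le V$ and a hit is a $c$-split. After a miss we have $G_{ab}<V/c$, so every good position is a $c$-split.

Now consider a miss after which the phase continues. Either $I_w$ had no good position, or $w\in\{1,W\}$ and Step 4 removed all good positions of $I_w$ from the live set. Every position of $I_w$ that remains live therefore had score below $V/c^2$. With $L$ as in this iteration, (5) gives
$$\|P_i-L(t_w)\|\le\frac V{c^2}+\eta\Gamma\le\Big(\frac{1+4\eta}{c^2}+4\eta\Big)U .$$
By (1) and Lemma 1, the updated ball contains $P_i$. The other balls are unchanged and the live set only shrinks. This completes the induction.

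*Cost of a phase.* A miss that does not end the phase either lowers $R_w^2$ by $\eta^2U^2/4\ge\eta^2\Gamma^2/64$, or has $R_w^2-\eta^2U^2/4<0$. In the second case Lemma 1 shows that $I_w$ has no live position left. Each window therefore causes $O(W^2)$ misses, and all misses together cost $O(W^3\nu)$ score evaluations.

A hit in $I_1$ or $I_W$ costs at most twice the length of the piece removed, so these hits cost at most $2\nu$ evaluations in total. Any other hit ends the phase. Step 1 involves at most $\min\{W,\nu\}$ windows and is executed $O(\nu+W^3)$ times. The phase thus takes $O(W^3\nu)$ vector operations.

Each center $o_w$ is a known linear combination of $O(W^2)$ prefix sums. Every norm used by the algorithm can therefore be found with $O_c(1)$ probes.

*Number of phases.* The phases containing a given sample have nested segments. From one such phase to the next, one of two things happens:

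- The length shrinks by a factor of at most $1-1/W$. In this case $\Gamma$ at most doubles, since $\|P_i-L(i)\|\le2\Gamma$ on any subsegment.
- The earlier phase ended in Step 1. In this case $\Gamma$ at least halves.

There are at most $W\ln n$ transitions of the first kind. By (4) there are at most $W\ln n+\log_2(4n^3\Delta)$ of the second. The lengths of all phases thus sum to $O(Wn\log(n\Delta))$, and the total cost is $O(W^4n\log(n\Delta))$ vector operations. ∎

### A.3 Proof of Lemma 3

Write $D,h,G$ for $D_{ab},h_{ab}(i),G_{ab}$, and write $D',h'$ for $D_{a'b'},h_{a'b'}(i)$. From $1/h=1/(i-a)+1/(b-i)$ we get $(1-\eta)h\le h'\le h\le\min\{i-a,b-i\}$. Since $D$ and $S$ differ by an affine function,
$$D'(i)=D(i)-\frac{h'}{i-a'}D(a')-\frac{h'}{b'-i}D(b').$$
We have $\|D(a')\|\le G(a'-a)^\alpha\le G\eta^\alpha(i-a)^\alpha$. Using $\alpha\le1$, we also have
$$\frac{h'}{i-a'}\le\frac1{1-\eta}\cdot\frac h{i-a}\le\frac1{1-\eta}\Big(\frac h{i-a}\Big)^{\alpha}.$$
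The same bounds hold at $b'$. Hence $\|D'(i)-D(i)\|\le2\eta^\alpha h^\alpha G/(1-\eta)$, and
$$|g_{a'b'}(i)-g_{ab}(i)|\le\frac{2\eta^\alpha G}{(1-\eta)^{1+\alpha}}+\big((1-\eta)^{-\alpha}-1\big)G\le\Big(\frac{32}9\eta^\alpha+\frac43\eta\Big)G\le5\eta^\alpha G .$$
∎

### A.4 Proof of Theorem 4

Process each segment before its two pieces. By Lemma 3, a valid record satisfies

$$U_i-2\delta\Gamma_i\le g_{ab}(i)\le U_i. \tag{6}$$

The numbers $\Gamma$ in Step 1 and $U$ in Step 2 are therefore at least $G_{ab}$, as a new record requires. An accepted position has score at least $(1-\varepsilon/2)G_{ab}\ge G_{ab}/(1+\varepsilon)$.

Fix a position $i$. Apart from its first evaluation, it is evaluated in Step 1 only when $i-a$ or $b-i$ has shrunk by the factor $1-\eta$ since its last record. This happens $O(\eta^{-1}\log n)$ times.

If $i$ is rejected in Step 2, then (6) gives $U-2\delta\Gamma_i<(1-4\delta)U$, that is, $U<\Gamma_i/2$. So each rejection at least halves $\Gamma_i$. By (4) and induction, all keys and all $\Gamma_i$ are at most $2n^2\Delta$, and $\Gamma_i\ge1/(4n)$. Each evaluation of $i$ in Step 1 is thus followed by $O(\log(n\Delta))$ rejections before the next one. Summing over positions gives the bound $Q$.

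To implement the algorithm, keep a balanced tree over the positions. It stores range maxima of $U_i$, range minima of $a_i+\eta(i-a_i)$, and range maxima of $b_i-\eta(b_i-i)$. Finding an invalid record, finding the largest key and updating a record then take time $O(\log n)$ each. A score takes time $O(d)$. ∎

### A.5 Proof of Lemma 5

Consider the segment $(j,n]$ with $j<m$. For a position $i$ put $t=(i-j)/(n-j)$, so that $D_{jn}(i)=S_i-(1-t)v_j$. If $i\le m+N$, then $t\le i/n\le\delta/2$ and
$$\tfrac12g_{jn}(i)^2=(1-t)\big(1-\langle S_i,v_j\rangle\big)+\tfrac12t^2 .$$
This is within $\delta$ of $1-\langle S_i,v_j\rangle$. If $i>m+N$, then $\frac12g_{jn}(i)^2\le\frac12$. Consequently $\frac12g_{jn}^2$ is:

- within $2\delta$ of $1+\beta$ at position $j+1$;
- at most $1+2\delta$ at every other non-data position;
- within $\delta$ of $1+\langle v_j,y_i\rangle$ at the data position $m+i$.

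By the first inequality in (2), every $c$-split of $(j,n]$ is $j+1$ or a data position. Cutting at $j+1$ removes a single sample, which cannot be cut further. So during the first $m$ rounds the run cuts $1,2,3,\dots$ until it cuts a data position.

In case 1, the same inequality excludes all data positions. In case 2, the second inequality in (2) shows that $j+1$ is not a $c$-split of $(j,n]$. A data position is then cut by round $j+1\le m$. ∎

### A.6 Proof of Lemma 6

*A change of time.* Put $\tau_i=n/(n-i)$. We choose vectors $z_0,\dots,z_{n-1}$, and set $S_i=(n-i)z_i$ and $S_n=0$. Then $D_{an}(i)=(n-i)(z_i-z_a)$, which gives

$$g_{an}(i)^2=n\,\Phi(a,i),\qquad\Phi(a,i)=\frac{\|z_i-z_a\|^2}{\tau_i-\tau_a}.$$

For all $a<i$ we have $\tau_i-\tau_a\ge(i-a)/n$. If $i\le N$, then also $\tau_i\le8/7$ and $\tau_i-\tau_a\le\frac{64}{49}(i-a)/n$.

*The sequence.* Set
$$\ell=\lfloor N/m\rfloor\ge9,\qquad s=\ell/n,\qquad\kappa=\sqrt s/10,\qquad\theta=\kappa\rho/14<1/100 .$$
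Since $n\le9N$, we have $s\ge1/(18m)$ and $\theta\ge\rho/(600\sqrt m)$. Therefore $c^2\le1+3\rho/(2000\sqrt m)<1+\theta$.

Let $e,e'$ be the two additional coordinate vectors, and put $q_m=q_{m-1}$. Define $a_j=j\ell$ and $p_j$ for $0\le j\le m$, and define $k_j=a_{j+1}-1$ and $H_j>0$ for $0\le j<m$, by
$$p_j=\sqrt{3-\tau_{a_j}-\kappa^2}\;e-\kappa q_j,\qquad H_j^2=(1+\theta)(\tau_{k_j}-\tau_{a_j}).$$
The data positions are $N$ integers in $(3n/4,7n/8]$, one for each of $y_1,\dots,y_N$. They satisfy $4<\tau_i\le8$. Now set:

- $z_i=p_j$ on the *plateau* $a_j\le i<k_j$;
- $z_{k_j}=p_j+H_je'$ at the *spike* $k_j$;
- $z_i=\sqrt{\tau_i-3}\;y$ at the data position $i$ of the vector $y$;
- $z_i=p_m$ at all remaining positions, which form the last plateau.

The square root is $\frac12$-Lipschitz on $[1,\infty)$. Thus for $j<l$,

$$\|p_j-p_l\|^2\le4\kappa^2+\tfrac14(\tau_{a_l}-\tau_{a_j})^2\le\tfrac1{10}(\tau_{a_l}-\tau_{a_j}). \tag{7}$$

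We also have

$$\frac{\ell-1}n\le H_j^2\le\frac43\cdot\frac{\ell-1}n. \tag{8}$$

*The segment $(a_j,n]$, for $j<m$.* We have $\Phi(a_j,k_j)=1+\theta$. By (7) and (8), $\Phi\le\frac1{10}$ on plateaus and $\Phi\le\frac1{10}+\frac23<1$ at later spikes. Since $\|p_j\|^2=3-\tau_{a_j}$, the data position $i$ of $y$ has

$$\Phi(a_j,i)=1+\frac{2\kappa\sqrt{\tau_i-3}}{\tau_i-\tau_{a_j}}\,\langle q_j,y\rangle. \tag{9}$$

The coefficient in (9) is at least $2\kappa/7$. Every $c$-split is therefore $k_j$ or a data position. If all $\langle q_j,y\rangle\le0$, it is $k_j$. If some $\langle q_j,y\rangle\ge\rho$, then (9) is at least $1+4\theta>c^2(1+\theta)$, and every $c$-split is a data position.

*The segment $(k_j,n]$.* By (8), $\Phi(k_j,k_j+1)\ge\frac34(\ell-1)\ge6$. The other positions fall into three groups.

- For $k_j+2\le i<k_j+\ell$, the numerator of $\Phi$ is the same as at $k_j+1$. The denominator is at least twice as large, because $\tau$ is convex.
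- At a non-data position $i\ge k_j+\ell$, the denominator is at least $s$. By (7) and (8), the numerator is at most $\frac1{10}(\tau_i-\tau_{k_j}+\frac43s)+\frac43s$. Hence $\Phi<2$.
- At a data position, the numerator is at most $2(\tau_i-3)+2(2+H_j^2)\le2\tau_i$ and the denominator is at least $\frac57\tau_i$. Hence $\Phi<3$.

As $c^2<2$, the only $c$-split is $k_j+1=a_{j+1}$.

*The segment $(a_j,k_j]$.* All its samples but the last are equal. Its squared score at $i$ is
$$(n-k_j)^2H_j^2\,\frac{i-a_j}{(\ell-1)(k_j-i)} .$$
The value at $k_j-1$ is more than twice any other, so $k_j-1$ is the only $c$-split. This cut lowers the squared error by at least $\frac{49}{64}(\ell-2)n>5n$, and it leaves two constant segments.

*The run.* In case 1, the last segment offers a positive decrease as long as it starts before $a_m$. Once it starts at $a_m$, it offers at most $n$, by (9) with $j=m$. This is less than any uncut segment $(a_j,k_j]$ offers. Constant segments offer zero. The first $3m$ cuts are therefore $k_j-1,k_j,k_j+1$ for $0\le j<m$, in some order.

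In case 2, suppose no data position is cut in the first $3m$ rounds. Then the left end of the last segment never passes $a_j$, where $j$ is the index in the hypothesis. That segment always offers a positive decrease, so no constant segment is cut. Only $3j<3m$ other cuts are available, which is a contradiction. ∎

*Rounding.* We use Lemma 5 with constant parameters, and Lemma 6 with $1/\rho$ at most polynomial in $n$. The dimension is always at most polynomial. Every strict comparison above then has an inverse-polynomial margin.

We may therefore round the coordinates of the $S_i$ in Lemma 5, or of the $z_i$ in Lemma 6, to multiples of $n^{-C}$ for a large constant $C$, and rescale to integers. Equal vectors stay equal and zero coordinates stay zero. In particular, the constant segments used above stay constant, and the conclusions are unchanged.

### A.7 Proof of Theorem 7

(a) Take $\rho=1$ and $\beta=\sqrt2-1$. Since $c^2<\sqrt2$, condition (2) holds for some $\delta=\delta(c)>0$. Let $N=\lfloor\delta n/4\rfloor$ and $m=\min\{K-1,N\}$.

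Because $\beta<1/2$, there are rationals $\xi,\zeta$ with $\xi^2+\zeta^2=1$ and $|\xi\zeta-\beta|\le\delta$. Let $f_0,\dots,f_{m+1}$ be distinct coordinate vectors and put $v_j=\xi f_j-\zeta f_{j+1}$. These vectors satisfy (3).

In the *null input*, $y_1,\dots,y_N$ are further distinct coordinate vectors. For $j<m$ and $i\le N$, the *planted input* $(j,i)$ is obtained by replacing $y_i$ with $v_j$. Among the inner products of the constructed points, this changes only those of $S_{m+i}$ with $S_{j-1},S_j,S_{j+1}$. Each inner product is thus changed by at most three planted inputs. A constant rescaling makes all the inputs integral.

A probe of the actual prefix sums $S_i-S_0$ is determined by four of these inner products. Its answer therefore differs from the null answer on at most $12$ planted inputs.

Suppose the algorithm makes at most $T$ probes, and run it on the null input. By averaging, there is a planted input for which it makes a distinguishing probe with probability at most $12T/(mN)$. If it makes no such probe, it gives the same output on both inputs. By Lemma 5, no output is correct for both. Hence $12T/(mN)\ge1/3$, and $T=\Omega_c(nK)$.

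(b) Apply Lemma 6 with $\rho=1$ and
$$m=\big\lfloor\min\{(K-1)/3,\;N/9,\;(2000\varepsilon)^{-2}\}\big\rfloor\ge1,$$
where the last term is omitted if $\varepsilon=0$. In the null input, $q_0,\dots,q_{m-1},y_1,\dots,y_N$ are distinct coordinate vectors. The planted input $(j,i)$ replaces $y_i$ with $q_j$.

This changes only the inner products between the point at the data position of $y_i$ and the non-data points with a nonzero $q_j$ coordinate. The same is true after rounding. Each inner product is thus changed by at most one planted input. The argument of part (a) gives $T=\Omega(mN)$. ∎

### A.8 Proof of Theorem 8

We use two published consequences of SETH. In both, the input is two sets of $N$ vectors in $\{0,1\}^r$, with $r\le C\log N$.

- **Orthogonal vectors** (Williams 2005). For every $\sigma'>0$ there is a $C$ such that deciding whether some vector of the first set is orthogonal to some vector of the second is impossible in time $O(N^{2-\sigma'})$.
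- **Approximate closest pair** (Rubinstein 2018). For every $\sigma'>0$ there are $C$ and $\varepsilon_0>0$ such that approximating the smallest Hamming distance between the two sets within a factor $1+\varepsilon_0$ is impossible in time $O(N^{2-\sigma'})$.

(a) Map each vector $u$ of the first set to the unit vector $q$ along $(1,u)$. Map each vector $u'$ of the second set to the unit vector $y$ along $(1,-u')$. Then $\langle q,y\rangle\ge1/(r+1)$ if $\langle u,u'\rangle=0$, and $\langle q,y\rangle\le0$ otherwise.

Cover the first set by $O(1)$ groups of $m=\lfloor N/9\rfloor$ vectors. Apply Lemma 6 to each group, with
$$n=8N,\qquad K=3m+1,\qquad\rho=\frac1{r+1},\qquad\varepsilon=\frac{\rho}{2000\lceil\sqrt m\rceil}.$$
Exact runs and $(1+\varepsilon)$-runs both decide the instance. Either of the excluded algorithms would do so in time $\tilde O(N^{2-\sigma/2})$ for every $C$, which is a contradiction.

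(b) Take $C$ and $\varepsilon_0\le1$ from the closest pair statement with $\sigma'=\sigma/2$. Choose a constant $0<\xi_0\le1$ such that a Hamming ball of radius $\xi_0r$ has at most $\sqrt N$ points. By enumerating these balls, we find the smallest distance in time $\tilde O(N^{3/2})$ whenever it is at most $\xi_0r$.

Otherwise it suffices to find the distance with additive error $\xi r$, where $\xi=\varepsilon_0\xi_0$. For this it is enough to distinguish, for each $t\in\{0,\dots,r\}$, the case where all distances are at least $t$ from the case where some distance is at most $t-\xi r$.

Let $\hat u=(2u-\mathbf 1)/\sqrt r$ and $\omega=1-2t/r$. Map the two sets to the unit vectors
$$q=\tfrac1{\sqrt2}(\hat u,1,0),\qquad y'=\tfrac1{\sqrt2}\big(\hat u',-\omega,\sqrt{1-\omega^2}\big).$$
Then $\langle q,y'\rangle=(t-\operatorname{dist}(u,u'))/r$. All these products are at most $0$ in the first case, and one is at least $\xi$ in the second. Number the first list $q_0,\dots,q_{N-1}$ and put $q_N=q_{N-1}$.

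Set $\kappa=\xi/200$, $\rho=\kappa\xi$, $\beta=\rho/2$ and $\delta=\rho/50$. Condition (2) holds at $c=1$. It therefore holds for some $c>1$ that depends only on $\sigma$.

We next need unit vectors $f_0,\dots,f_{N+1}$ whose pairwise inner products are below a sufficiently small constant. Following Nisan and Wigderson (1994), take the normalized indicator vectors of the graphs of distinct polynomials of degree at most $\log_2(N+2)$ over $\mathbb F_p$. Their inner products lie in $[0,\log_2(N+2)/p]$. So a prime $p=O(\log N)$ suffices, and the dimension is $p^2$.

Choose $\phi$ with $\sin\phi\cos\phi=\beta$, and let $b_j$ be the unit vector along $\cos\phi\,f_j-\sin\phi\,f_{j+1}$. For a suitable $p$, the $b_j$ satisfy (3) with $\delta/2$ in place of $\delta$. Put
$$v_j=\big(\sqrt{1-\kappa^2}\,b_j,\ \kappa q_j\big),\qquad y_i=(0,y_i').$$
Then $|\langle v_j,v_k\rangle-\langle b_j,b_k\rangle|\le2\kappa^2=\delta/2$, so the $v_j$ satisfy (3). Also $\langle v_j,y_i\rangle=\kappa\langle q_j,y_i'\rangle$.

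By Lemma 5 with $m=N$, one $c$-run with $n=O(N)$ and $K=N+1$ distinguishes the two cases. The excluded algorithm would handle all $r+1$ values of $t$ in time $\tilde O(N^{2-\sigma})$, which is a contradiction. ∎

### A.9 Proof of Theorem 9

Choose $0<\rho<\rho_0<1$ with $c^4<1+\rho$, and let $\beta=\sqrt{1+\rho}-1$. Then (2) holds for some constant $\delta>0$.

Normalize the two lists to unit vectors $q_0,\dots,q_{N-1}$ and $y_1,\dots,y_N$. Draw further independent normalized sign vectors $q_N$ and $f_0,\dots,f_{N-1}$. By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$. The planted pair, if there is one, has inner product at least $\rho$. Every other pair of these vectors has inner product $o(1)$, uniformly.

Let $v_{2j}=q_j$, and let $v_{2j+1}$ be the unit vector along
$$-\beta(q_j+q_{j+1})+\sqrt{1-2\beta^2}\,f_j .$$
Consecutive vectors $v_j$ have inner product $-\beta+o(1)$. The pairs $v_{2j-1},v_{2j+1}$ have inner product $\beta^2+o(1)$, and all other pairs have $o(1)$. So (3) holds for large $N$, with $m=2N$.

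Without a planted pair we are in case 1 of Lemma 5. With one, we are in case 2. The first $2N$ cuts of any $c$-run therefore decide the instance. ∎
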